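# How many frequencies does a positive definite KYP solution require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Yakubovich–Popov (KYP) lemma turns solvability of the KYP inequality into a matrix inequality in one frequency variable. Controller synthesis also requires the solution to be positive definite. We ask how many frequency variables are needed to express this, allowing matrix inequalities of any size with any semialgebraic dependence on these variables. For every controllable system with $n$ states, the answer is exactly $n$. In particular, for $n\ge2$ the sign constraint cannot be absorbed into a larger KYP inequality in the same multipliers. An exact reformulation needs at least $(n-1)/3$ additional multipliers. Without them, even an approximate reformulation has, for a large class of systems, a size that grows as a power of the inverse accuracy.

## I. Introduction

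Fix a controllable pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and write $\mathbb S^n$ for the real symmetric $n\times n$ matrices. We consider the constraints

$$
L(P):=\begin{pmatrix}A^\top P+PA&PB\\ B^\top P&0\end{pmatrix}\prec M,\qquad P\succ0. \tag{1}
$$

In a KYP semidefinite program (KYP-SDP), $M\in\mathbb S^{n+m}$ is affine in a vector of multipliers, which may satisfy a further linear matrix inequality (LMI). We call the program *sign-free* if the constraint $P\succ0$ is absent.

The structure exploiting solvers in [2]–[4] treat sign-free programs, and [3], [4] work with the equivalent frequency-domain inequality. Gramlich, Holicki, Scherer and Ebenbauer [1] include $P\succ0$ by imposing it on the anti-stabilizing Riccati solution, a nonlinear function of the multipliers. This raises the question whether such a step is necessary. Could (1) be rewritten as a sign-free program for some larger system?

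Frequency conditions for sign-definite solutions have a long history. Willems proposed an inequality on a complex half-plane [6], which has two real variables, and later showed that it is not sufficient [7]. It is sufficient under extra assumptions on $M$ [8]. Molinari [9] gave an exact condition involving many complex frequencies at once. Finding a reasonable exact condition was posed as an open problem in [10], and Trentelman and Rapisarda [11] characterized the signatures of the extremal Riccati solutions by Pick matrices whose nodes depend on $M$. We know of no lower bound on the number of frequencies that such conditions require.

Convex algebraic geometry provides obstructions to a single LMI, such as non-exposed faces [12], and lower bounds on the size of lifted LMIs [13], [14]. These results do not address continuous families of LMIs of unrestricted size.

Here we determine the required number of frequency variables exactly. The main observation is that one LMI can be sensitive to only boundedly many time scales, while a violation of (1) can involve $n$ independent time scales simultaneously.

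## II. Problem statement

Let $\mathcal C$ be the open convex cone of all $M$ for which (1) is solvable. Its closure $\bar{\mathcal C}$ contains $G+L(P)$ whenever $G,P\succeq0$. Moreover, $\bar{\mathcal C}+\varepsilon I\subset\mathcal C$ for $\varepsilon>0$.

We identify symmetric matrices with quadratic forms in $z=(x,u)$, and write $\dot x$ for $Ax+Bu$. Thus $L(P)=\frac d{dt}x^\top Px$. A *trajectory* is a solution of $\dot x=Ax+Bu$ on $(-\infty,0]$ that decays exponentially as $t\to-\infty$. For a trajectory $z$, put

$$
J_z(M):=\int_{-\infty}^0z^\top Mz\,dt .
$$

Since $J_z(L(P))=x(0)^\top Px(0)$, we have

$$
J_z(M)\ge0\quad\text{for all }M\in\bar{\mathcal C}. \tag{2}
$$

Feedback and coordinate changes are linear substitutions in $z$. They affect only the constants in our results, so we assume that $(A,B)$ is in Brunovský form [15]. The system then consists of $m$ integrator chains, whose lengths $n_a\ge0$ are the controllability indices. The entries of $z$ are the derivatives $y_a^{(r)}$, $0\le r\le n_a$, which we abbreviate as $z=Z(\frac d{dt})y$. Chains can be *concatenated* by setting the input of one equal to the first state of the next.

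We use the following form of the KYP lemma; see [5] for 1) and [6], [1] for 2).

**Lemma 1.**

1. $L(P)\preceq M$ has a symmetric solution if and only if $Z(\mathrm i\omega)^*MZ(\mathrm i\omega)\succeq0$ for all $\omega\in\mathbb R$.
2. If $L(P)\prec M$ has a symmetric solution, then there are $P_+\in\mathbb S^n$ and $K$ such that $A-BK$ is anti-stable and $M-L(P_+)=(u+Kx)^\top M_{uu}(u+Kx)$, where $M_{uu}\succ0$.

**Definition.** A *test with $k$ frequency variables and $q$ auxiliary multipliers* consists of a semialgebraic set $\Theta\subseteq\mathbb R^k$ and a semialgebraic map

$$
\Phi:\Theta\times\mathbb S^{n+m}\times\mathbb R^q\to\mathbb S^D
$$

that is affine in its last two arguments. It *accepts* $M$ if there is $\mu\in\mathbb R^q$ with $\Phi(\theta,M,\mu)\succeq0$ for all $\theta\in\Theta$. It is *exact* if the accepted set lies between $\mathcal C$ and $\bar{\mathcal C}$.

The size $D$ is arbitrary, and the test may depend on $(A,B)$ in any way. Hermitian inequalities are included by doubling their size. Some regularity in $\theta$ is necessary, since otherwise one variable could enumerate a dense set of supporting half-spaces.

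A *sign-free reformulation* is a strictly feasible system

$$
\tilde L(\tilde P)\prec\tilde M(M,\mu),\qquad \tilde N(M,\mu)\succ0. \tag{3}
$$

Here $\tilde M,\tilde N$ are affine, $\tilde L$ belongs to a controllable pair $(\tilde A,\tilde B)$, and $\tilde P$ is a free symmetric matrix. Its *size* is the sum of the orders of the two inequalities. Making them non-strict enlarges the feasible set only within its closure. By Lemma 1, the result is a test with $k=1$.

We can now state the results.

**Theorem 1 (Number of frequency variables).** *For every controllable pair with $n\ge1$ states, there is an exact test with $k=n$ and $q=0$. Every exact test satisfies*

$$
(k+2)(q+1)\ge n+2. \tag{4}
$$

*Hence, without auxiliary multipliers, the least number of frequency variables is exactly $n$. An exact sign-free reformulation needs $q\ge(n-1)/3$, whatever its size.*

We say that (3) has *accuracy $\varepsilon$* if it is solvable for all $M\in\mathcal C$, and its solvability implies $M+\varepsilon\|M\|I\in\bar{\mathcal C}$.

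**Theorem 2 (Size of approximations).** *Let $q=0$ and let $\varepsilon>0$ be small. There are constants $c,C>0$, depending only on $(A,B)$, such that the following holds.*

1. *Accuracy $\varepsilon$ is attainable with size at most $C\varepsilon^{-1/2}$.*
2. *If the controllability indices can be divided into $j\ge2$ groups, each with sum at least $3$, then accuracy $\varepsilon$ requires size at least $c\,\varepsilon^{-(1-1/j)/4}$.*

Theorem 1 is proven in Sections III and IV, and Theorem 2 in Section V and the Appendix.

## III. An exact test with $n$ frequency variables

The following test is a version of the Pick matrix conditions in [9], [11]. We include the proof to fix the number of variables.

Let $\Theta\subset\mathbb R^n$ be the semialgebraic set of real monic polynomials $d$ of degree $n$ with all roots in the open right half-plane. The solutions $y$ of $d(\frac d{dt})y=0$ are parametrized by

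$$
w=(y(0),\dots,y^{(n-1)}(0))\in\mathbb R^{mn}.
$$

Define $\Pi(d,M)\in\mathbb S^{mn}$ by $w^\top\Pi(d,M)w=J_z(M)$, where $z=Z(\frac d{dt})y$. This matrix is linear in $M$. It solves a Lyapunov equation, so it is rational in the coefficients of $d$. The test is

$$
\Pi(d,M)\succeq0,\qquad Z(\mathrm i\,d(0))^*MZ(\mathrm i\,d(0))\succeq0\qquad\text{for all }d\in\Theta. \tag{5}
$$

Every $M\in\mathcal C$ passes, by (2) and Lemma 1.

Conversely, let $M$ pass. The values $d(0)$ fill an open half-line ending at zero. By conjugation and continuity, the frequency-domain inequality in Lemma 1 holds. Hence part 2) of that lemma applies to $M+\varepsilon I$ for any $\varepsilon>0$.

Let $d$ be the characteristic polynomial of the resulting matrix $A-BK$. Every trajectory with $u=-Kx$ is annihilated by $d(\frac d{dt})$, so

$$
x(0)^\top P_+x(0)=J_z(M+\varepsilon I)\ge0 .
$$

Thus $P_+\succeq0$ and $M+\varepsilon I\in\bar{\mathcal C}$. Letting $\varepsilon\to0$ shows that (5) is exact.

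## IV. The lower bound on the number of frequency variables

We first show that a fixed LMI is sensitive to few time scales.

**Lemma 2.** *Let $X,Y,H\in\mathbb S^D$ be positive semidefinite. Let $\gamma\ge1$, $\kappa=4\gamma$ and $G_l=\kappa^lX+\kappa^{-l}Y$. If $H\preceq G_l$ for $l=0,\dots,T+1$, then $\gamma H\preceq G_l$ for all but at most $2D$ indices $l\in\{1,\dots,T\}$.*

*Proof.* After a congruence, $X=\operatorname{diag}(a_s)$ and $Y=\operatorname{diag}(b_s)$. For each $s$, at most two integers $l$ satisfy $\kappa^{2l-2}a_s<b_s<\kappa^{2l+2}a_s$. Consider an index $l$ for which no $s$ does.

Split any vector as $v=v_1+v_2$, where $v_1$ contains the coordinates with $b_s\le\kappa^{2l-2}a_s$. On the remaining coordinates, $b_s\ge\kappa^{2l+2}a_s$. Since $H\succeq0$,

$$
\begin{aligned}
v^\top Hv&\le2v_1^\top Hv_1+2v_2^\top Hv_2\le2v_1^\top G_{l-1}v_1+2v_2^\top G_{l+1}v_2\\
&\le4\kappa^{l-1}v_1^\top Xv_1+4\kappa^{-l-1}v_2^\top Yv_2\le\tfrac4\kappa\,v^\top G_lv.\qquad\blacksquare
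\end{aligned}
$$

Next, we construct a form outside $\bar{\mathcal C}$ that can only be rejected by rejecting $j$ other forms simultaneously.

**Lemma 3.** *Let $G_1,\dots,G_j\in\bar{\mathcal C}$, let $\xi_1,\dots,\xi_j$ be linear functions of the state, and put $H_i=\frac d{dt}\xi_i^2$. Suppose that a trajectory $z$ satisfies $s_i:=\xi_i(0)\ne0$ and $J_z(G_i)\le gs_i^2$ for all $i$. With $\gamma=2(jg+1)$ and $\zeta_i=\xi_i/s_i$, define*

$$
W=\sum_is_i^{-2}G_i+\gamma\frac d{dt}\Big(\sum_i(\zeta_i-\zeta_1)^2-\tfrac12\zeta_1^2\Big).
$$

*Then $J_z(W)\le-1$, and $W-s_i^{-2}(G_i-\gamma H_i)\in\bar{\mathcal C}$ for every $i$.*

*Proof.* We have $J_z(W)\le jg-\gamma/2=-1$. The stated difference equals

$$
\sum_{l\ne i}s_l^{-2}G_l+\gamma\frac d{dt}\Big(\sum_l(\zeta_l-\zeta_1)^2+\zeta_i^2-\tfrac12\zeta_1^2\Big).
$$

The form in parentheses is nonnegative, because $\zeta_1^2\le2\zeta_i^2+2(\zeta_i-\zeta_1)^2$. ∎

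To count the time scales reached by a whole family of LMIs, we use the bound of Warren and Pollack–Roy [16]: any $s\ge1$ real polynomials of degree at most $d$ in $k$ variables realize at most $C(d,k)s^k$ sign vectors.

Let $\bar{\mathcal C}_j\subset\mathbb S^{2j}$ denote the cone $\bar{\mathcal C}$ for $j$ independent integrators with state $\xi$ and input $\dot\xi$.

**Lemma 4 (A finite obstruction).** *Consider any test with $k$ frequency variables. Put $j=k+1$ and*

$$
\mathcal T=\{(M,\mu):\Phi(\theta,M,\mu)\succeq0\text{ for all }\theta\in\Theta\}.
$$

*There are finite sets $\mathcal F^+\subset\bar{\mathcal C}_j$ and $\mathcal F^-\subset\mathbb S^{2j}$ with the following properties.*

1. *Every $W\in\mathcal F^-$ has integral at most $-1$ along a trajectory $\xi_i=f^{(i-1)}$, where $f$ is a finite sum of exponentials with positive exponents.*
2. *Every affine map $\sigma:\mathbb S^{2j}\to\mathbb S^{n+m}\times\mathbb R^q$ with $\sigma(\mathcal F^+)\subset\mathcal T$ maps some element of $\mathcal F^-$ into $\mathcal T$.*

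*Proof.* Put $g=j^2$, $\gamma=2(jg+1)$ and $\kappa=4\gamma$. The integer $T$ will be chosen last. Define

$$
G_{il}=\kappa^l\xi_i^2+\kappa^{-l}\dot\xi_i^2,\qquad H_i=2\xi_i\dot\xi_i .
$$

Note that $G_{il}-H_i$ is a square.

*Construction of $\mathcal F^-$.* For a tuple $1\le l_1\le\dots\le l_j\le T$, put $\rho_i=\kappa^{l_i}$, $\pi_r=\rho_1\cdots\rho_r$, $\pi_0=1$, and

$$
f(t)=\sum_{h=1}^j\pi_h\rho_h^{-h}\sqrt{2\rho_h}\,e^{\rho_ht}.
$$

The $\rho_i$ are nondecreasing, so $\pi_h\rho_h^{r-h}\le\pi_r$ for $0\le r\le j$. Therefore

$$
\|f^{(r)}\|_{L^2(-\infty,0)}\le j\pi_r,\qquad s_i:=f^{(i-1)}(0)\ge\sqrt{2\rho_i}\,\pi_{i-1}\ge1 .
$$

Along $\xi_i=f^{(i-1)}$, the integral of $G_{il_i}$ is thus at most $2j^2\rho_i\pi_{i-1}^2\le gs_i^2$. Lemma 3 gives a form $W$ for each tuple. These forms constitute $\mathcal F^-$, and 1) holds.

*Construction of $\mathcal F^+$.* Put $\tau=\kappa^T+2$. Let $\mathcal F^+$ consist of $0$ and of $\tau$ times each of the forms

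$$
\xi_i^2,\quad\dot\xi_i^2,\quad H_i,\quad G_{il}-H_i,\quad W-s_i^{-2}(G_{il_i}-\gamma H_i), \tag{6}
$$

for all $i$, all $0\le l\le T+1$ and all tuples. These forms lie in $\bar{\mathcal C}_j$.

*One value of $\theta$ rejects few tuples.* Suppose $\sigma(\mathcal F^+)\subset\mathcal T$ and fix $\theta$. Write $\Phi(\theta,\sigma(U))=\Psi_0+\Psi(U)$ with $\Psi$ linear. Then $\Psi_0\succeq0$, and

$$
\langle U\rangle:=\Psi(U)+\Psi_0/\tau\succeq0
$$

for every form $U$ in (6). Lemma 2 applies to $X=\langle\xi_i^2\rangle$, $Y=\langle\dot\xi_i^2\rangle$ and $H=\langle H_i\rangle$, since

$$
\kappa^lX+\kappa^{-l}Y-H=\langle G_{il}-H_i\rangle+(\kappa^l+\kappa^{-l}-2)\Psi_0/\tau\succeq0 .
$$

For $1\le l\le T$, call $(i,l)$ *resonant at $\theta$* if $R_{il}:=\kappa^lX+\kappa^{-l}Y-\gamma H\not\succeq0$. For each $i$, at most $2D$ indices $l$ are resonant.

If some pair $(i,l_i)$ of a tuple is not resonant, then

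$$
0\preceq s_i^{-2}R_{il_i}+\big\langle W-s_i^{-2}(G_{il_i}-\gamma H_i)\big\rangle=\Psi(W)+\alpha\Psi_0
$$

with $\alpha\le(\kappa^T+2)/\tau=1$. Consequently $\Phi(\theta,\sigma(W))\succeq0$. A tuple can therefore be rejected at $\theta$ only if all its pairs are resonant. At most $(2D)^j$ tuples have this property.

*There are few resonance patterns.* Let $\Phi_h(\theta)$ be the coefficient matrices of the affine map $\Phi(\theta,\cdot)$, including the constant term. Each $R_{il}$ has the form $\sum_hb_h\Phi_h(\theta)$ with $b$ independent of $\theta$. The set

$$
\Big\{(\theta,b):\theta\in\Theta,\ \sum\nolimits_hb_h\Phi_h(\theta)\not\succeq0\Big\}
$$

is semialgebraic, so membership is decided by the signs of a fixed list of polynomials. Substituting the $jT$ vectors $b$ and applying the sign bound, we find at most $C_\Phi T^k$ different sets of resonant pairs. The constant $C_\Phi$ is independent of $T$ and $\sigma$.

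There are at least $T^j/j!$ tuples. Since $j=k+1$, we can choose $T$ such that $T^j/j!>C_\Phi T^k(2D)^j$. Then some tuple is rejected at no $\theta$, which proves 2). ∎

To handle auxiliary multipliers, we place $q+1$ copies of this obstruction at widely separated time scales. On one copy, the multipliers can be made affine functions of the data.

*Proof of (4).* Suppose that an exact test has $(k+2)(q+1)\le n+1$. Take $j$, $\mathcal T$ and $\mathcal F^\pm$ from Lemma 4, and note that $\mathcal T$ is convex. By concatenating all chains, we can number the states $x_0,\dots,x_{n-1}$ so that $x_r=y^{(r)}$ solves the system, with a suitable input, for every smooth scalar $y$.

**Step 1: The copies.** For $\beta=0,\dots,q$, put

$$
r_\beta=\beta(j+1),\qquad I_\beta=\{r_\beta,\dots,r_\beta+j\},\qquad\phi_\beta(r)=\sum_{\alpha=1}^\beta\big(r-r_\alpha+\tfrac12\big).
$$

Our assumption gives $r_q+j\le n$. The function $\phi_\beta$ has slope $\beta$, and

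$$
\phi_{\beta'}(r)\ge\phi_\beta(r)+\tfrac12\qquad\text{for }r\in I_{\beta'},\ \beta\ne\beta'. \tag{7}
$$

For $\Omega\ge1$, let $\iota_\beta:\mathbb S^{2j}\to\mathbb S^{n+m}$ be the substitution

$$
\xi_i\mapsto\Omega^{-\phi_\beta(r)}x_r,\qquad\dot\xi_i\mapsto\Omega^{-\phi_\beta(r+1)}\dot x_r,\qquad r=r_\beta+i-1 .
$$

It preserves nonnegative forms. It also maps derivatives of nonnegative state forms to such derivatives. Thus $\iota_\beta(\bar{\mathcal C}_j)\subset\bar{\mathcal C}$.

Given $\beta$ and $W\in\mathcal F^-$, take $f$ from Lemma 4 and the exponential sum $\eta$ with $\eta^{(r_\beta)}=f$. Let $z$ be the trajectory generated by $y(t)=\Omega^{\phi_\beta(0)}\eta(\Omega^\beta t)$. Then $y^{(r)}(t)=\Omega^{\phi_\beta(r)}\eta^{(r)}(\Omega^\beta t)$. Together with (7), this gives

$$
\Omega^\beta J_z(\iota_\beta W)\le-1,\qquad\Omega^\beta J_z(\iota_{\beta'}U)=O(\Omega^{-1})
$$

for $\beta'\ne\beta$, uniformly in $U\in\operatorname{conv}\mathcal F^+$.

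Fix an affine basis $U_1,U_2,\dots$ of $\mathcal F^+$, chosen from that set. Expand each $U\in\mathcal F^+$ as $\sum_i\alpha_iU_i$ with $\sum_i\alpha_i=1$. Let $b$ be the largest occurring value of $2\sum_i\alpha_i^+$, where $\alpha^\pm=\max(\pm\alpha,0)$.

Only finitely many trajectories occur above. We choose first $\Omega$ large and then $\varepsilon>0$ small, and obtain from (2) that

$$
\iota_\beta W+\varepsilon I+b\sum_{h=1}^{q'}\big(\iota_{\beta_h}V_h+\varepsilon I\big)\notin\bar{\mathcal C} \tag{8}
$$

for all $\beta$, $W\in\mathcal F^-$, $q'\le q$, $\beta_h\ne\beta$ and $V_h\in\operatorname{conv}\mathcal F^+$.

**Step 2: Interpolating the multipliers.** By exactness, for every $\beta$ and $U\in\mathcal F^+$ there is $\mu_\beta(U)$ with

$$
p_\beta(U):=(\iota_\beta U+\varepsilon I,\ \mu_\beta(U))\in\mathcal T .
$$

Let $\ell_\beta:\mathbb S^{2j}\to\mathbb R^q$ be an affine map that agrees with $\mu_\beta$ on the affine basis. We call the vectors $\nu=\ell_\beta(U)-\mu_\beta(U)$ the *errors of copy $\beta$*.

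For such an error, put $s=\sum_i\alpha_i^+=1+\sum_i\alpha_i^-$. The two points

$$
\frac1s\sum_i\alpha_i^+p_\beta(U_i),\qquad\frac1s\Big(p_\beta(U)+\sum_i\alpha_i^-p_\beta(U_i)\Big)
$$

lie in $\mathcal T$ and differ by $(0,\nu/s)$. Their midpoint $w$ has first component $\iota_\beta V+\varepsilon I$ with $V\in\operatorname{conv}\mathcal F^+$. It satisfies

$$
w+(0,t\nu/b)\in\mathcal T\qquad\text{for }|t|\le1. \tag{9}
$$

**Step 3: Absorbing the errors of one copy.** Among the errors of all copies, choose a basis $\nu_1,\dots,\nu_{q'}$ of their span with maximal volume, as in Auerbach's lemma. By Cramer's rule, every error equals $\sum_ht_h\nu_h$ with $|t_h|\le1$. Let $\nu_h$ come from copy $\beta_h$, with midpoint $w_h$.

Since $q'\le q$, some copy $\beta$ differs from all $\beta_h$. Define the affine map

$$
\sigma(U)=\frac1{1+bq'}\Big[(\iota_\beta U+\varepsilon I,\ \ell_\beta(U))+b\sum_hw_h\Big].
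$$

For $U\in\mathcal F^+$, the bracket equals

$$
p_\beta(U)+b\sum_h\big(w_h+(0,t_h\nu_h/b)\big).
$$

Hence $\sigma(\mathcal F^+)\subset\mathcal T$, by (9) and convexity. For $W\in\mathcal F^-$, the first component of $\sigma(W)$ lies outside $\bar{\mathcal C}$ by (8), so $\sigma(W)\notin\mathcal T$. This contradicts Lemma 4. ∎

**Remark (Constant factors do not help).** Fix $c\ge1$. Inequality (4) also holds for a test that accepts $\mathcal C$ and whose acceptance of $G+L(S)$ with $G\succeq0$ only guarantees $cG+L(S)\in\bar{\mathcal C}$. Such a test may overestimate the Riccati solution of $G$ by the factor $c$.

To see this, take $g=cj^2$ in Lemma 4. Every form in $\mathcal F^\pm$ was constructed as a nonnegative form plus a derivative. When the nonnegative parts are multiplied by $c$, the integral of $W$ is still at most $-1$, and the other terms in (8) still have arbitrarily small scaled integrals. Steps 2 and 3 are unchanged.

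## V. On the size of approximate reformulations

We now prove part 2) of Theorem 2. Separated time scales are replaced by lightly damped oscillations, of which many more can be distinguished at a given accuracy. All implied constants depend only on $(A,B)$.

Let (3) have $q=0$, size $\mathsf N$ and accuracy $\varepsilon$. Write its test as $\Phi_0(\omega)+\Phi(\omega,M)\succeq0$, with $\Phi$ linear in $M$ and real order $D\le2\mathsf N$. The test accepts the cone $\bar{\mathcal C}$. Therefore $\Phi_0(\omega)\succeq0$, and $\Phi(\omega,M)\succeq0$ for $M\in\bar{\mathcal C}$.

Concatenate the chains within each group $a=1,\dots,j$. Denote the first three states of the group by $y_0,y_1,y_2$, and put

$$
y_3=\dot y_2,\qquad e_0=\dot y_0-y_1,\qquad e_1=\dot y_1-y_2 .
$$

For $0<\delta\le1$ and $\alpha\in[1,2]$, define $H_a=\frac d{dt}y_0^2$ and

$$
\begin{aligned}
G_{a\alpha}={}&\delta^{-1}\big((y_2+\alpha y_0)^2+(y_3+\alpha y_1)^2+e_0^2+e_1^2\big)\\
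&+\delta(y_0^2+y_1^2)+\tfrac d{dt}(y_0^2+y_1^2+y_2^2).
\end{aligned} \tag{10}
$$

Given $\alpha_1,\dots,\alpha_j$, consider the trajectory generated by $e^{\delta t}\cos(\sqrt{\alpha_a}\,t)$ in group $a$. It satisfies $e_0=e_1=0$, $y_0(0)=1$ and $J_z(G_{a\alpha_a})\le g$ for an absolute constant $g$. Lemma 3 gives a constant $\gamma$ and a form $W$ with $J_z(W)\le-1$.

Both $\|W\|$ and $J_z(I)$ are $O(1/\delta)$. We take $\delta$ to be a sufficiently large constant multiple of $\sqrt\varepsilon$. Then $J_z(W+\varepsilon\|W\|I)<0$, so the test rejects $W$.

Call $(a,\alpha)$ *resonant at $\omega$* if $\Phi(\omega,G_{a\alpha}-\gamma H_a)\not\succeq0$. Lemma 3 now implies:

> **(R)** For every tuple $(\alpha_1,\dots,\alpha_j)$, there is a frequency at which all pairs $(a,\alpha_a)$ are resonant.

**Lemma 5.** *There is a constant $\Lambda\ge1$ such that, for each $a$ and $\omega$, a grid in $[1,2]$ with spacing $\Lambda\sqrt\delta$ contains at most $D$ resonant values $\alpha$.*

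*Proof.* For a resonant $\alpha$, choose a vector $v$ with $[G_{a\alpha}]<\gamma[H_a]$, where $[M]:=v^\top\Phi(\omega,M)v$. The functional $[\cdot]$ is nonnegative on $\bar{\mathcal C}$, so we can normalize $[H_a]=\delta$. The four squares in the first line of (10) then have value $O(\delta^2)$. Furthermore,

$$
[y_r^2]=O(1)\quad(r\le2),\qquad\big[\tfrac d{dt}(y_0^2+y_1^2+y_2^2)\big]=O(\delta).
$$

By Cauchy–Schwarz,

$$
\delta\le\big[\tfrac d{dt}(\alpha y_0^2+y_1^2)\big]=2[y_1(y_2+\alpha y_0+e_1)]+2\alpha[y_0e_0]\le O(\delta)\,[y_0^2+y_1^2]^{1/2}.
$$

Thus $[y_0^2+y_1^2]$ is bounded below by a positive constant.

Let $\alpha'$ be another resonant grid value, with vector $v'$ and functional $[\cdot]'$. Put $h=|\alpha-\alpha'|\ge\delta$, $K(M)=v^\top\Phi(\omega,M)v'$ and $m_r=K(y_r^2)$. We use the inequality

$$
|K(X)|\le\big([Y][Y]'\big)^{1/2}\qquad\text{whenever }Y\pm X\in\bar{\mathcal C}. \tag{11}
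$$

Consider the identities

$$
y_1^2+y_0y_2=\tfrac d{dt}(y_0y_1)-e_0y_1-e_1y_0,\qquad y_2^2+y_1y_3=\tfrac d{dt}(y_1y_2)-e_1y_2 .
$$

Apply (11) to the derivatives with $Y=\frac d{dt}(y_0^2+y_1^2+y_2^2)$, and to the products $e_sy_r$ with $Y=\delta y_r^2+e_s^2/\delta$. This gives

$$
m_1=-K(y_0y_2)+O(\delta),\qquad m_2=-K(y_1y_3)+O(\delta). \tag{12}
$$

Next, let $r\in\{0,1\}$. We have $[(y_{r+2}+\alpha y_r)^2]'=O(h^2)$, and likewise with the roles of $\alpha,\alpha'$ exchanged. By (11), the quadratic polynomial $t\mapsto K((y_{r+2}+ty_r)^2)$ is $O(\delta h)$ at $t=\alpha$ and $t=\alpha'$. It therefore differs from $m_r(t-\alpha)(t-\alpha')$ by an affine function with coefficients $O(\delta)$.

Put $\bar\alpha=(\alpha+\alpha')/2$. Comparing coefficients and using (12) yields

$$
m_1=\bar\alpha m_0+O(\delta),\qquad m_2=\bar\alpha m_1+O(\delta),\qquad m_2=\alpha\alpha'm_0+O(\delta).
$$

Since $\bar\alpha^2-\alpha\alpha'=h^2/4$, we conclude that $m_0+m_1=O(\delta/h^2)$.

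Now form the Gram matrix of all the chosen vectors with respect to $\Phi(\omega,y_0^2+y_1^2)$. Its diagonal is bounded below by a positive constant. Its absolute off-diagonal row sums are $O(\Lambda^{-2}\sum_{l\ge1}l^{-2})$. For large $\Lambda$ it is nonsingular, so it has at most $D$ rows. ∎

*Proof of Theorem 2, part 2).* The grid in Lemma 5 has $T\ge c\varepsilon^{-1/4}$ points for some $c>0$.

We first show that the frequencies at which a fixed pair $(a,\alpha)$ is resonant form at most $2\mathsf N+1$ open intervals. The block coming from $\tilde N$ does not depend on $\omega$. The other block is the restriction of a constant matrix $\hat M$ to the kernel of $E(\omega)=(\mathrm i\omega I-\tilde A,\ -\tilde B)$, which has full row rank. Its number of negative eigenvalues differs by a constant from that of

$$
\begin{pmatrix}\hat M&E(\omega)^*\\E(\omega)&0\end{pmatrix}.
$$

This Hermitian matrix is affine in $\omega$ and has order at most $2\mathsf N$. Its rank drops at no more than $2\mathsf N$ points, and its inertia is constant between them. This proves the claim.

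By (R), the $j$ resonance sets of any tuple of grid points intersect. The left end of a component of this intersection, possibly $-\infty$, is the left end of an interval belonging to one of the tuple's pairs. There are at most $jT(2\mathsf N+1)$ choices for this pair and interval. Immediately to the right of that end, the set of resonant pairs is constant. By Lemma 5, there are at most $D^{j-1}$ choices for the rest of the tuple. Hence

$$
T^j\le jT(2\mathsf N+1)(2\mathsf N)^{j-1},
$$

so $\mathsf N$ is at least a constant multiple of $T^{1-1/j}$. ∎

## VI. Examples: The double integrator and state-feedback synthesis

For $\ddot y=u$, every $M\in\mathbb S^3$ can be written as $ay^2+b\dot y^2+cu^2+L(S)$. Without the sign constraint, (1) is solvable exactly when $c>0$ and $a+b\omega^2+c\omega^4>0$ for all $\omega$. With $s=(b+2\sqrt{ac})^{1/2}$, completing the square $(\sqrt a\,y-s\dot y+\sqrt c\,u)^2$ shows that the sign constraint adds

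$$
P_+=S+\begin{pmatrix}s\sqrt a&-\sqrt{ac}\\-\sqrt{ac}&s\sqrt c\end{pmatrix}\succ0 .
$$

By Theorem 1, this convex condition on six numbers is not equivalent to any sign-free KYP-SDP in the same six numbers.

The state-feedback LMI in [1] has an input matrix of the form $(I\ \ \ast)$. Its nonzero controllability indices all equal one. For $n\ge6$, Theorem 2 therefore applies with $j=\lfloor n/3\rfloor$, and the exponent in the lower bound tends to $1/4$ as $n$ grows.

These statements concern reformulations that are valid for all $M$. A special multiplier family may be easier, for example one for which every solution $P$ is automatically positive definite.

## VII. Conclusion

Adding $P\succ0$ to the KYP inequality raises the number of frequency variables from one to exactly $n$. The Pick matrix test is optimal in this respect, and for $n\ge3$ no semialgebraic family of LMIs on a half-plane can repair Willems' condition. For $n\ge2$, the problem class of [1] is strictly larger than the class of sign-free programs in the same multipliers.

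Two of our bounds are not known to be sharp. The number of auxiliary multipliers needed for an exact sign-free reformulation lies between $(n-1)/3$ and $n(n+1)/2$, the latter obtained by keeping $P$. The exponents in Theorem 2 also do not match.

## Appendix: A finite-horizon approximation

We prove part 1) of Theorem 2 by combining the required supply construction [6] with IMS localization [17].

*Change of coordinates.* Write $s$ for $\frac d{dt}$, and use the coordinates

$$
w_{a,r}=(s+1)^r(s-1)^{n_a-r}y_a\quad(0\le r\le n_a)
$$

for $z$. For the state, use $\chi_{a,r}=(s+1)^r(s-1)^{n_a-1-r}y_a$ with $0\le r<n_a$. Let $w_+$ and $w_-$ be obtained from $w$ by deleting the first and the last entry of each chain, respectively. Then $w_\pm=\dot\chi\pm\chi$, so

$$
w_+^\top Pw_+-w_-^\top Pw_-=2\tfrac d{dt}\chi^\top P\chi. \tag{13}
$$

*The LMI.* For a finitely supported sequence $e:\mathbb Z_{\le0}\to\mathbb R^m$, put $w_{a,r}(t)=e_a(t-n_a+r)$ and

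$$
\mathcal Q_M(e)=\sum_{t\le0}w(t)^\top Mw(t).
$$

Fix an integer $T\ge n$. Require $\mathcal Q_M$ to be positive definite on sequences supported in $(-3T,0]$. This is an LMI $\tilde N(M)\succ0$ of order $3mT$, and hence an instance of (3) with a trivial first inequality. It holds for $M\in\mathcal C$, because $w_+(t-1)=w_-(t)$ and (13) telescopes.

*Its accuracy.* Suppose the LMI holds. For $l\ge0$, let $\psi_l(t)=\cos\frac{\pi(t+lT)}{2T}$ if $|t+lT|\le T$, and $\psi_l(t)=0$ otherwise. Then $\sum_l\psi_l(t)^2=1$ for $t\le0$. Each $\mathcal Q_M(\psi_le)$ is nonnegative. This is immediate for $l\le2$, and follows by translation for $l>2$.

In $\sum_l\mathcal Q_M(\psi_le)-\mathcal Q_M(e)$, each product $e_a(t)e_b(t')$ has $|t-t'|\le n$ and carries the factor

$$
\sum_l\psi_l(t)\psi_l(t')-1=-\tfrac12\sum_l\big(\psi_l(t)-\psi_l(t')\big)^2=O(T^{-2}).
$$

Hence $\mathcal Q_{M'}\ge0$ on all finitely supported sequences, where $M'=M+C_1T^{-2}\|M\|I$ for a constant $C_1$.

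Let $V$ be the infimum of $\mathcal Q_{M'}(e)$ over sequences with prescribed $w_+(0)$. It is a nonnegative quadratic form in $w_+(0)$. Appending one sample to a sequence gives

$$
V(w_+)\le V(w_-)+w^\top M'w\qquad\text{for all }w.
$$

By (13), $M'\in\bar{\mathcal C}$. Taking $T$ of order $\varepsilon^{-1/2}$ completes the proof. ∎
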